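# Near-Optimal Minimax Dwelling Times on Arbitrary Visiting Sequences for Targets with Comparable Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a mobile sensor should dwell at each stop of a given periodic route so as to minimize the largest steady-state Kalman–Bucy error among several linear stochastic targets. Pinto et al. showed that an optimal allocation gives all observed targets the same peak uncertainty. They used this to optimize routes that visit each target once per cycle, and left repeated visits open. We give an approximation scheme for arbitrary visiting sequences and observable targets of any dimension. For linear weights, it finds dwelling times whose cost is within a factor $1+\epsilon$ of the global optimum, using logarithmically many tests (for fixed $\epsilon$) of $N^{\mathrm{poly}(\kappa/\epsilon)}$ operations each. Here $N$ is the number of visits, and $\kappa$ is the ratio of the slowest to the fastest time scale of the targets at the optimal uncertainty level. Without a bound on $\kappa$, approximation within some constant factor is NP-hard, even for scalar Brownian targets. For scalar targets with nonpositive drift and concave weights, linear programming gives a factor $2+\epsilon$ for every $\kappa$. We also show that equalizing the peaks at all visits, as previously proposed, can lose a factor of order $N^{1/3}$.

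## I. Introduction

A mobile sensor (the agent) that watches several points of interest (the targets) must share its time among them. Examples arise in wildfire surveillance [1] and in the estimation of ocean fields [2]. Time spent reducing the uncertainty of one target lets the uncertainty of all the others grow. This trade-off is central to Persistent Monitoring (PM), and it remains after the route has been fixed.

Several versions of it are understood. When uncertainty grows and shrinks at constant rates, Smith, Schwager and Rus [3] minimize its peak along a fixed path by linear programming. Ostertag et al. [4] study speed control with Kalman filtering. When visits are instantaneous, only the route matters, and approximation algorithms are known [5]. When travel is instantaneous, a convex relaxation gives the optimal average error of a family of Kalman–Bucy filters [6]. Recently, Mellor et al. [7] optimized search times on simple and sweep cycles in a detection model.

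The closest work is by Pinto, Welikala, Andersson, Hendrickx and Cassandras [8], building on [9], and we use their model. Their main result says that optimal dwelling times give the same peak uncertainty to every observed target. If each target is visited once per cycle, this condition determines the optimum for a given period. If the targets are also scalar, they show how to optimize the period. For repeated visits they propose equalizing the peaks at all visits, and leave the convergence and optimality of that scheme open. We know of no earlier guarantee for general visiting sequences in this model.

Our main contribution, Proposition 4, is such a guarantee. It gives a $(1+\epsilon)$-approximation of the global optimum, including the choice of period, for linear weights, any visiting sequence and observable targets of any dimension. Targets may be unstable, oscillatory or only partially measured. For fixed $\epsilon$, the number of operations is polynomial in the numbers of targets and visits, provided that a time-scale ratio $\kappa$ is bounded. The route and the sensors affect $\kappa$ only through the optimal cost. The key estimate is that rearranging observation time within short intervals barely changes the covariance, *however precise the sensor is*. The exponent in the operation count is large, so this is a complexity result. For single visits at a given period, the method of [8] remains much faster.

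We complement this result in three ways. First, equalizing the peaks at all visits can be arbitrarily far from optimal, which answers the optimality question of [8] in the negative. Second, unless P = NP, no polynomial-time approximation scheme exists when $\kappa$ is unrestricted. Third, a factor $2+\epsilon$ is attainable for every $\kappa$ if the targets are scalar with nonpositive drift and the weights are concave.

Section II describes the model, and Section III examines what equal peaks can and cannot achieve. Section IV presents the approximation scheme. Section V treats unrestricted time scales, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

One agent moves on an undirected graph whose nodes $1,\dots,M$ are the targets and whose edges have travel times $d_{i,j}>0$. The state of target $i$, and the measurement available while the agent dwells there, obey

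$$\dot\phi_i=A_i\phi_i+w_i,\qquad z_i=H_i\phi_i+v_i. \tag{1}$$

The noises are independent, white and Gaussian, with intensities $Q_i$ and $R_i$. With $G_i=H_i'R_i^{-1}H_i$, the Kalman–Bucy error covariance satisfies

$$\dot\Omega_i=A_i\Omega_i+\Omega_iA_i'+Q_i-\eta_i\,\Omega_iG_i\Omega_i, \tag{2}$$

where $\eta_i$ is the indicator of the times spent dwelling at $i$.

The agent repeats a given *visiting sequence* $\Xi=[y_1,\dots,y_N]$. It contains every target, and cyclically consecutive entries are distinct. The decision variable is the *dwelling sequence* $\mathcal T=[t_1,\dots,t_N]$, with $t_k\ge0$. If $D$ is the travel time of one cycle, the period is $T=D+\sum_kt_k$. The cost is

$$J(\mathcal T)=\max_iJ_i(\mathcal T),\qquad J_i(\mathcal T)=\limsup_{t\to\infty}g_i(\|\Omega_i(t)\|), \tag{3}$$

and $J^*=\inf_{\mathcal T}J(\mathcal T)$. The following assumption holds throughout.

**Assumption 1.** Each pair $(A_i,H_i)$ is observable, and $Q_i,R_i\succ0$. Each weight $g_i$ is an increasing bijection of $[0,\infty)$. The norm is monotone on positive semidefinite matrices and satisfies $\|X\|\ge\lambda_{\max}(X)$ on them.

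The trace and the spectral norm both qualify. For scalar targets we take $\|X\|=X$.

### A. Periodic Policies

We will need (2) when $\eta_i$ is any nonnegative piecewise constant function, which we call a *rate*. We omit the index $i$ when discussing a single target. The following fact is standard [10]; see also [8, Prop. 1].

**Proposition 1.** *Let $\eta$ be a periodic rate, and suppose that $\eta\not\equiv0$ or that $A$ is Hurwitz. Then (2) has a unique positive semidefinite solution $\bar\Omega$ with the same period. This solution is positive definite, attracts every positive semidefinite solution, and makes $A-\eta\bar\Omega G$ exponentially stable.*

Define the *peak* $P[\eta]=\max_t\|\bar\Omega(t)\|$. In the remaining case all solutions are unbounded, and we set $P[\eta]=\infty$. Thus $J_i=g_i(P_i[\eta_i])$.

We also use the comparison principle. Suppose that $\Omega$ solves (2) and that $X$ satisfies (2) with $\succeq$ in place of equality. Then $\Delta=X-\Omega$ obeys

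$$\dot\Delta\succeq F\Delta+\Delta F',\qquad F=A-\tfrac12\eta(X+\Omega)G, \tag{4}$$

so the relation $X\succeq\Omega$ persists in time. In particular, solutions increase with the initial condition and decrease with the rate.

## III. Properties of an Optimal Policy

### A. Necessary Condition for Optimality

A target is *active* if its total dwelling time is positive. We first prove the equal-peak condition of [8, Prop. 3], in a form that also covers local minimizers at a prescribed period. The proof in [8] relies on the covariance being monotone between switches [8, Lemma 1]. The argument for that lemma checks a quadratic form only on eigenvectors, which does not suffice beyond the scalar case, so we do not use it.

Call the norm *strictly monotone* if $0\preceq X\preceq Y$ and $X\ne Y$ imply $\|X\|<\|Y\|$. The trace has this property.

**Lemma 1.** *Let the norm be strictly monotone. Let $\tilde\eta\ge\eta$ be $T$-periodic rates that differ on an interval, with $P[\eta]<\infty$. Then $P[\tilde\eta]<P[\eta]$.*

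*Proof.* Let $\Omega$ and $\tilde\Omega$ be the periodic solutions. By comparison, $\Delta=\Omega-\tilde\Omega\succeq0$. With $F=A-\frac12\eta(\Omega+\tilde\Omega)G$,

$$\dot\Delta=F\Delta+\Delta F'+(\tilde\eta-\eta)\tilde\Omega G\tilde\Omega .$$

The last term is positive semidefinite, and it is nonzero on an interval. Variation of constants over one period gives $\Delta(t)\ne0$ for all $t$. Apply strict monotonicity at a time where $\|\tilde\Omega\|$ is largest. ∎

**Proposition 2.** *Let the norm be strictly monotone. Suppose that $\mathcal T$ has finite cost and is a local minimizer among dwelling sequences with the same period. Then $J_i(\mathcal T)=J(\mathcal T)$ for every active target.*

*Proof.* The peak of an active target is continuous in the endpoints of its visits. This follows from the implicit function theorem applied to the period map, whose derivative at the periodic solution is stable.

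Let $\rho=J(\mathcal T)$, and suppose that $t_k>0$ and $J_{y_k}<\rho$. End visit $k$ slightly earlier, and start visit $k+1$ earlier by the same amount. No other endpoint moves. Target $y_k$ stays below $\rho$ by continuity. Target $y_{k+1}$ is now below $\rho$ by Lemma 1, and $t_{k+1}>0$. Repeating this around the cycle brings every target below $\rho$. The total change is arbitrarily small and preserves the period, which is a contradiction. ∎

### B. Equal Peaks at Every Visit

With repeated visits, Proposition 2 gives fewer equations than unknowns. The scheme of [8, Sec. V] adds the requirement that each target have the same uncertainty at all of its arrival times. This resembles the zero-switch rule of lot scheduling [11]. We show that it can be very costly.

Call a target *Brownian* if it is scalar with $A=0$, and give it the weight $g(x)=x$. Its variance grows at rate $Q$ during the *gaps* between its visits. In steady state the variance is at least $\sqrt{Q/G}$, so it does not increase during visits and its peak occurs at an arrival.

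**Lemma 2.** *If a visit of length $t$ takes the variance of a Brownian target from $x$ to $y$, then*

$$(x^{-1}+Gt)^{-1}\le y\le(x^{-1}+Gt)^{-1}+Qt. \tag{5}$$

*If the target is observed for a total time $u>0$ per period, then*

$$\sqrt{QT/(Gu)}\le P\le\sqrt{QT/(Gu)}+QT. \tag{6}$$

*Proof.* As functions of $t$, the bounds in (5) are a subsolution and a supersolution of $\dot\Omega=Q-G\Omega^2$. Integrating (2) over a period gives $QT=G\int\eta\bar\Omega^2$. Hence $\sqrt{QT/(Gu)}$ lies between the minimum and the maximum of $\bar\Omega$, and these differ by at most $QT$. ∎

**Proposition 3.** *For every $m\ge1$ there is an instance with three Brownian targets and $N=4m$ for which $J^*<11$, while every dwelling sequence with equal arrival variances at each target costs at least $(2m)^{1/3}$.*

*Proof.* Let $\Xi$ consist of $m$ copies of $[1,2]$ followed by $m$ copies of $[1,3]$, with unit travel times. Set $Q_1=G_1=1$, and $Q_i=G_i=1/m$ for $i=2,3$. Unit dwelling times give $T=8m$. Then $J_1\le5$ by (5), and $J_2,J_3\le\sqrt8+8$ by (6).

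Now consider a sequence of finite cost $J$ in which the arrival variances of target 2 are equal. The gap after its last visit lasts at least $2m$ and adds at least 2 to its variance. That visit must therefore remove at least 2. The variance falls at a rate of at most $J^2/m$, so the visit lasts at least $2m/J^2$. It lies inside a gap of target 1, so $J\ge2m/J^2$. ∎

A good policy thus spreads the preparation for a long absence over several visits. This couples the dwelling times along the route, and the next section handles that coupling.

## IV. Near-Optimal Dwelling Sequence on an Arbitrary Visiting Sequence

We design a test of whether a cost level $\rho>0$ is attainable. Put $\ell_i=g_i^{-1}(\rho)$ and $\alpha_i=\|Q_i^{-1/2}A_iQ_i^{1/2}\|_2$, and define

$$p=2\max_i\frac{\ell_i}{\lambda_{\min}(Q_i)},\qquad \kappa=\kappa(\rho)=p\,\max_i\max\Big\{\alpha_i,\frac{\|Q_i\|}{\ell_i}\Big\}. \tag{7}$$

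The time $p$ measures the slowest accumulation of process noise up to the permitted level. The ratio $\kappa\ge2$ compares it with the fastest drift or accumulation. Note that $X\succeq0$ and $\|X\|\le2\ell_i$ imply $X\preceq pQ_i$.

For linear weights $g_i(x)=c_ix$,

$$\kappa(\rho)=\frac{2\max_i\max\{\alpha_i\rho,\ c_i\|Q_i\|\}}{\min_ic_i\lambda_{\min}(Q_i)}. \tag{8}$$

For example, driftless targets with comparable, well-conditioned matrices $c_iQ_i$ in a fixed dimension have bounded $\kappa$ for all routes and all sensors.

Fix $0<\epsilon\le1$ and set

$$\gamma=\frac\epsilon9,\qquad \delta_0=p\Big(\frac{\gamma}{800\kappa^4}\Big)^2,\qquad \nu=\frac{\gamma\delta_0}{240\kappa},\qquad W_0=p\Big(2\kappa+1+\ln\frac{2\kappa}\gamma\Big). \tag{9}$$

Here $\delta_0$ will be the time resolution, $\nu$ the resolution along the route, and $W_0$ the memory of the filters.

### A. Dependence of the Covariance on the Rate

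We use the duality between filtering and control. If $\Omega$ solves (2) and $\dot\lambda=-A'\lambda+\eta G\zeta+q$, differentiation gives

$$\frac{d}{ds}(\lambda'\Omega\lambda)=\lambda'Q\lambda+\eta\,\zeta'G\zeta-\eta(\zeta-\Omega\lambda)'G(\zeta-\Omega\lambda)+2q'\Omega\lambda. \tag{10}$$

Taking $q=0$ and $\lambda(t)=\xi$ yields

$$\xi'\Omega(t)\xi=\min_\zeta\Big\{\lambda(t_0)'\Omega(t_0)\lambda(t_0)+\int_{t_0}^t(\lambda'Q\lambda+\eta\,\zeta'G\zeta)\,ds\Big\}, \tag{11}$$

with the minimum attained at $\zeta=\Omega\lambda$. A first consequence is a form of the convexity in the rate that is used in [6].

**Lemma 3.** *Let $\Omega,\Omega^1,\dots,\Omega^m$ solve (2) from the same initial condition, with rates $\eta,\eta^1,\dots,\eta^m$. If $\eta\ge\frac\theta m\sum_a\eta^a$ with $0<\theta\le1$, then $\Omega\preceq\frac1{\theta m}\sum_a\Omega^a$.*

*Proof.* Let $(\lambda^a,\zeta^a)$ be optimal in (11) for $\eta^a$. Define an admissible pair for $\eta$ by $\lambda=\frac1m\sum_a\lambda^a$ and $\eta\zeta=\frac1m\sum_a\eta^a\zeta^a$, with $\zeta=0$ where $\eta=0$. By Cauchy–Schwarz,

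$$\eta\,\zeta'G\zeta\le\frac1{\theta m}\sum_a\eta^a(\zeta^a)'G\zeta^a .$$

The other terms of (11) are convex and nonnegative. ∎

The next lemma is the key estimate. When many targets share a cycle, visits are short and the sensors must be precise. It is therefore essential that $\delta_0$ does not involve $G$. A *cell* of length $\delta$ is an interval $[b\delta,(b+1)\delta]$ with $b\in\mathbb Z$.

**Lemma 4.** *Let $\eta$ and $\tilde\eta$ be periodic rates with $P[\eta]\le2\ell$. Then $P[\tilde\eta]\le P[\eta]+\gamma\ell$ in each of the following cases.*

*(a) The rates have a common period that is a multiple of some $\delta\le\delta_0$, and they have the same integral over each cell of length $\delta$.*

*(b) $\tilde\eta(s)=\dot\psi(s)\eta(\psi(s))$, where $\psi$ is continuous and piecewise linear with $|\dot\psi-1|\le\gamma/(10\kappa)$.*

We also need the filter to forget its initial condition, a property used for sensor scheduling in [12]. Let $\Omega^W[\eta](t)$ be the value at time $t$ of the solution that starts from $pQ$ at time $t-W$. It depends only on the rate during $[t-W,t]$.

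**Lemma 5.** *Let $\eta$ be a periodic rate and let $W\ge W_0$.*

*(a) If $P[\eta]\le2\ell$, then $\|\Omega^W[\eta](t)\|\le P[\eta]+\gamma\ell$ for all $t$.*

*(b) Let $W$ and the period be multiples of $\delta\le\delta_0$. If $\|\Omega^W[\eta](b\delta)\|\le\ell'\le2\ell$ for all integers $b$, then $P[\eta]\le\ell'+\gamma\ell$.*

Lemmas 4 and 5 are proved in Appendices A and B.

### B. A Coarse Description of the Trajectory

Measure the agent's position along the route by its accumulated travel time. Visit $k$ then takes place at the positions $d_{y_1,y_2}+\dots+d_{y_{k-1},y_k}+D\mathbb Z$, which we call *stops*. By Lemma 4, it is enough to record the position at each cell boundary and the observation time that each target receives in each cell.

**Definition 1.** A *plan* consists of a cell length $\delta$, an integer $B\ge1$, nondecreasing positions $(r_b)_{b\in\mathbb Z}$ with $r_{b+B}=r_b+D$, and numbers $u_{i,b}\ge0$ that are $B$-periodic in $b$. With the free time $\tau_b=\delta-(r_{b+1}-r_b)$, we require:

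- (P1) $u_{i,b}=0$ unless $[r_b,r_{b+1}]$ contains a stop at target $i$;
- (P2) $\sum_iu_{i,b}\le\tau_b$;
- (P3) $\tau_b\le3\nu$ if $[r_b,r_{b+1}]$ contains no stop.

The plan gives target $i$ the rate $u_{i,b}/\delta$ on cell $b$. The peaks of the plan are the peaks of these rates.

Let $\mathcal R$ be a $D$-periodic grid that contains all stops, has spacing at most $\nu$, and has at most $N+D/\nu$ points per cycle. Let $\mathcal D$ be the set of multiples of $\nu$ in $[\delta_0/4,\delta_0]$.

**Lemma 6.** *(a) If some dwelling sequence has cost at most $\rho$, then there is a plan with $\delta\in\mathcal D$, positions in $\mathcal R$, and peaks at most $(1+2\gamma)\ell_i$.*

*(b) A plan with $\delta\in\mathcal D$ and peaks at most $(1+7\gamma)\ell_i$ can be converted into a dwelling sequence with peaks at most $(1+9\gamma)\ell_i$.*

*Proof.* (a) Let $T$ be the period of the dwelling sequence. If $T\ge\delta_0/2$, divide it into $B=\lceil2T/\delta_0\rceil$ cells of length $\delta^*\in[\delta_0/4,\delta_0/2]$, and record the actual positions and observation times.

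If $T<\delta_0/2$, average each rate over one period. The resulting constant rates sum to $1-D/T$. They therefore form a plan with $\delta^*=\delta_0/2$, $B=1$ and $r_b=bD$.

In both cases Lemma 4(a) bounds the peaks by $(1+\gamma)\ell_i$, and cells without a stop have no free time.

Now round each position down to $\mathcal R$, keep the numbers $u_{i,b}$, and choose $\delta\in\mathcal D\cap[\delta^*+\nu,\delta^*+2\nu]$. Rounding is monotone and fixes the stops, so every cell keeps its stops. Each step $r_{b+1}-r_b$ changes by at most $\nu$, so each free time increases by an amount in $[0,3\nu]$. Hence (P1)–(P3) hold. Lemma 4(b), with $\psi(s)=s\delta^*/\delta$, gives the bound on the peaks.

(b) In a cell that contains a stop, let the agent travel from $r_b$ to $r_{b+1}$ and dwell for time $u_{i,b}$ at one stop of each target $i$. It spends any remaining free time at one of the stops of the cell. Make these choices periodically. In a cell without a stop, temporarily let the agent travel slowly enough to take exactly time $\delta$. By Lemma 4(a) and monotonicity in the rate, the peaks are at most $(1+8\gamma)\ell_i$.

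Now restore full speed in the cells without a stop. All rates vanish in those cells, and the time change there has slope

$$1\le\frac{\delta}{\delta-\tau_b}\le1+\frac{24\nu}{\delta_0}=1+\frac{\gamma}{10\kappa}.$$

Elsewhere the slope is 1. Lemma 4(b) bounds the new peaks by $(1+9\gamma)\ell_i$. The resulting motion advances by $D$ per period and pauses only at stops, so it is a dwelling sequence for $\Xi$. ∎

### C. Search for a Plan

There are too many plans to enumerate, and a dynamic program that tracked all $M$ covariances would have exponentially many states. We search over positions only. Observation times are chosen separately on each short stretch of a plan, and overlapping stretches need not agree. Averaging over all shifts then reconciles them, in the spirit of the shifting technique of [13].

For $\delta\in\mathcal D$, set $K_0=\lceil W_0/\delta\rceil$, $W=K_0\delta$ and $K=\lceil K_0/\gamma\rceil$. A *window* is a sequence $r_0\le\dots\le r_K$ in $\mathcal R$ that satisfies (P3) and has steps at most $\min\{\delta,D\}$. A *certificate* for a window is an array $u_{i,b}\ge0$, $0\le b<K$, such that:

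- (P1) holds, each $u_{i,b}$ is an integer multiple of $\gamma\tau_b/M$, and $\sum_iu_{i,b}\le(1+\gamma)\tau_b$;
- the corresponding rates satisfy $\|\Omega_i^W(b\delta)\|\le(1+3\gamma)\ell_i$ for all $i$ and all $K_0\le b\le K$.

Windows that differ by a multiple of $D$ are given the same certificate.

**Algorithm 1: Test of the level $\rho$**

1. If $D>NW_0$, check whether $\|\Omega_i^{W_0}[0]\|\le(1+\gamma)\ell_i$ for all $i$. Return unit dwelling times if so, and report failure otherwise.
2. For each $\delta\in\mathcal D$, find a certificate for every window with $r_0\in[0,2D)$ that has one.
3. Among these windows, draw an arc from $(r_0,\dots,r_K)$ to each $(r_1,\dots,r_{K+1})$. Search for a path from some window to its translate by $D$. Report failure if there is no such path for any $\delta$.
4. Concatenate the translates of the path to obtain positions with $r_{b+B}=r_b+D$. Let $u^{a}$ be the certificate of the window covering cells $a,\dots,a+K-1$, and set
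$$u_{i,b}=\frac1{(1+\gamma)K}\sum_{a=b-K+1}^{b}u^{a}_{i,b}. \tag{12}$$
5. Convert this plan by Lemma 6(b), and return the result.

The following is our main result. We count as one operation an arithmetic step, an evaluation of $g_i^{-1}$ or of an elementary function, or the integration of (2) over an interval of constant rate together with the evaluation of the norm. Such an integration amounts to a matrix exponential.

**Proposition 4.** *Let Assumption 1 hold, let $\Xi$ be any visiting sequence, and let $\rho>0$ and $0<\epsilon\le1$.*

*(i) Algorithm 1 either returns a dwelling sequence with $P_i\le(1+\epsilon)g_i^{-1}(\rho)$ for all $i$, or reports failure. It reports failure only if no dwelling sequence, of any period, has cost at most $\rho$.*

*(ii) It uses $(N\kappa/\epsilon)^{O(K)}$ operations, where $K=O\big(\kappa^8\epsilon^{-3}(\kappa+\log(1/\epsilon))\big)$.*

*(iii) Suppose that the weights are linear, and let $\rho_0=\max_ig_i(P_i[1])$ be the cost of observing all targets continuously. Then $O(1+\epsilon^{-1}\log(J^*/\rho_0))$ calls, each with $\kappa\le2\kappa(J^*)$, give a dwelling sequence with*

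$$J(\mathcal T)\le(1+\epsilon)^2J^*.$$

*Proof.* (i) Suppose first that $D>NW_0$. If the check in Step 1 succeeds, Lemma 5(b) gives $P_i[0]\le(1+2\gamma)\ell_i$, so every dwelling sequence meets the bound. Conversely, some edge takes longer than $W_0$ to cross, and no target is observed during the crossing. If the level $\rho$ is attainable, Lemma 5(a) at the end of that edge shows that the check succeeds.

Now let $D\le NW_0$, and suppose that $\rho$ is attainable. Take the plan from Lemma 6(a). By Lemma 5(a), it satisfies $\|\Omega_i^W\|\le(1+3\gamma)\ell_i$ at all times. Round each $u_{i,b}$ up to a multiple of $\gamma\tau_b/M$. This preserves (P1), adds at most $\gamma\tau_b$ per cell, and does not increase any covariance. Every window of the plan therefore has a certificate, and Step 3 finds a path.

It remains to show that any path gives a good dwelling sequence. The numbers (12) are $B$-periodic and satisfy (P1) and (P2), so they define a plan. Fix $b$. Each of the $K-K_0+1$ windows with $b-K\le a\le b-K_0$ covers all $K_0$ cells preceding time $b\delta$, and its certificate passes the test at that time. On these cells, the rate of the plan is at least $\theta$ times the mean of the rates of those certificates, where

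$$\theta=\frac{K-K_0+1}{(1+\gamma)K}\ge\frac{1-\gamma}{1+\gamma}.$$

Lemma 3 and $\gamma\le1/9$ give

$$\|\Omega_i^W(b\delta)\|\le\frac{(1+\gamma)(1+3\gamma)}{1-\gamma}\,\ell_i\le(1+6\gamma)\ell_i .$$

By Lemma 5(b), the peaks of the plan are at most $(1+7\gamma)\ell_i$. Lemma 6(b) then gives peaks at most $(1+9\gamma)\ell_i=(1+\epsilon)\ell_i$.

(ii) The bound on $K$ follows from (9). The set $\mathcal D$ has $O(\kappa/\epsilon)$ elements. Beyond Step 1 we have $D\le NW_0$, so the grid has $N\,\mathrm{poly}(\kappa/\epsilon)$ points per cycle. There are thus $(N\kappa/\epsilon)^{O(K)}$ windows.

For a given window, each target has at most $(2M/\gamma)^K$ possible allocation vectors. Discard those that fail its own tests. Then process the targets one at a time, storing the attainable sums of the vectors chosen so far that respect the budgets $(1+\gamma)\tau_b$. There are at most $(2M/\gamma)^K$ such sums. This finds a certificate, or shows that none exists, in $(M/\epsilon)^{O(K)}$ operations. Since $M\le N$ and the remaining steps are polynomial in the size of the graph, (ii) follows.

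(iii) By comparison, $0<\rho_0\le J^*<\infty$. Test the levels $(1+\epsilon)^j\rho_0$ for $j=0,1,\dots$ until a sequence is returned. By (i), this happens no later than the first level above $J^*$, which is at most $(1+\epsilon)J^*$. Equation (8) bounds $\kappa$ at every level tested. ∎

**Remark 1.** Suppose that several agents follow given routes through disjoint sets of targets, as in [8, Sec. VII]. The overall cost is then the largest single-agent cost, so Proposition 4 can be applied to each agent separately.

## V. Targets with Unrestricted Time Scales

### A. Hardness of Approximation

The dependence on $\kappa$ in Proposition 4 cannot be removed, or made polynomial, unless P = NP.

**Proposition 5.** *Given a visiting sequence, it is NP-hard to distinguish $J^*\le1$ from $J^*\ge1+10^{-20}$. This holds for scalar Brownian targets with rational data, $g_i(x)=x$, travel times satisfying the triangle inequality, and $\kappa(1)=O(N)$.*

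The proof, in Appendix C, uses two fast targets to force local binary choices and slow targets to link distant choices. We have not tried to optimize the constant.

### B. A Linear Program for Scalar Targets

A constant factor remains attainable for scalar targets with $A_i\le0$. We compare (2) with a constant-rate model like that of [3].

Let $\pi_i$ solve $\dot\pi_i=2A_i\pi_i+Q_i$, starting from the steady-state variance under continuous observation. This function is strictly increasing, and $L_i=g_i\circ\pi_i$ is the lower-bound function of [8, Sec. VI]. Write $\Omega_i=\pi_i(x)$, and call $x$ the *age*. By comparison and Lemma 1, the steady state of an active target lies in the range of $\pi_i$.

The age grows at rate 1 during gaps. During visits it falls at rate

$$h_i(x)=\frac{G_i\pi_i(x)^2}{2A_i\pi_i(x)+Q_i}-1.$$

We have $h_i(0)=0$. Moreover, $h_i$ is increasing: the derivative of $y^2/(2Ay+Q)$ is $2y(Ay+Q)/(2Ay+Q)^2$, which is positive when $y>0$ and $2Ay+Q>0$.

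Let $t^k_{\mathrm{on},i}$ be the length of the $k$th visit to target $i$, and let $t^k_{\mathrm{off},i}$ be the gap that follows it. Both are affine in $\mathcal T$. Fix $\rho>\max_iL_i(0)$. Targets with $\sup L_i\le\rho$ meet this level under every policy and can be ignored. For the others, let $X_i=L_i^{-1}(\rho)$ and impose, with $k$ taken cyclically,

$$t^k_{\mathrm{off},i}\le x_i^{k+1}\le X_i,\qquad x_i^{k+1}\ge x_i^k-h_i(X_i)\,t^k_{\mathrm{on},i}+t^k_{\mathrm{off},i}. \tag{13}$$

Together with $\mathcal T\ge0$, this is a linear system in at most $2N$ variables.

**Proposition 6.** *Let all targets be scalar. If some dwelling sequence has cost at most $\rho$, then (13) is feasible. Every solution of (13) satisfies $J_i\le L_i(2X_i)$ for the constrained targets. If all $A_i\le0$ and all $g_i$ are concave, then every solution has cost at most $2\rho$, and bisection on $\rho$ gives cost at most $(2+\epsilon)J^*$.*

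*Proof.* If the cost is at most $\rho$, the steady-state age stays in $[0,X_i]$ and falls at a rate of at most $h_i(X_i)$. The ages at the arrivals then satisfy (13).

Conversely, take a solution of (13), and suppose that the true age at arrival $k$ is at most $X_i+x_i^k$. While the age exceeds $X_i$, it falls at a rate of at least $h_i(X_i)$. At departure it is therefore at most

$$X_i+\max\{0,\ x_i^k-h_i(X_i)t^k_{\mathrm{on},i}\}.$$

By (13), it is at most $X_i+x_i^{k+1}$ at the next arrival. Starting from age zero, induction shows that the age never exceeds $2X_i$.

Under the additional hypotheses, $L_i$ is concave and nonnegative, so $L_i(2X_i)\le2\rho$. Start the bisection with lower endpoint $\max_iL_i(0)$ and upper endpoint the cost of unit dwelling times. The lower endpoint always stays at or below $J^*$, and the upper endpoint stays feasible. Stop when their ratio is at most $1+\epsilon/2$. ∎

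## VI. Conclusion

For the trace norm, equal peaks across active targets are necessary for optimality on any visiting sequence, but equal peaks across visits can be arbitrarily far from optimal. For linear weights and a bounded time-scale ratio, we gave a polynomial approximation scheme that allows repeated visits, vector states and a free period. Without the bound on time scales, no such scheme exists unless P = NP, although scalar targets with nonpositive drift and concave weights admit a factor $2+\epsilon$. It remains open to find a scheme with a practical exponent, and to determine the best factor for unrestricted time scales.

## Appendix

In Appendices A and B we change state coordinates so that $Q=I$, $G=\mathrm{diag}(G_{jj})$ and $\|A\|_2=\alpha\le\kappa/p$. An inequality $X\preceq Y+(\gamma p/\kappa)I$ in these coordinates reads $X\preceq Y+(\gamma p/\kappa)Q$ in the original ones. By (7), it implies $\|X\|\le\|Y\|+\gamma\ell$ there. The hypothesis $P[\eta]\le2\ell$ gives $\bar\Omega\preceq pI$.

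### A. Proof of Lemma 4

(a) Let $\Omega$ and $\tilde\Omega$ be the periodic solutions. The second exists because $\tilde\eta\equiv0$ only if $\eta\equiv0$. Put $\tilde p=\max_s\lambda_{\max}(\tilde\Omega(s))<\infty$.

Fix a cell boundary $t$ and a unit vector $\xi$. On $(-\infty,t]$, let

$$\dot\lambda=-A'\lambda+\eta G\mu,\qquad \mu=\Omega\lambda,\qquad\lambda(t)=\xi .$$

By Proposition 1, $\lambda$ decays exponentially as $s\to-\infty$. Write $\|\cdot\|_{L^2}$ for the $L^2$ norm on $(-\infty,t]$. Identity (10) gives

$$\xi'\Omega(t)\xi=\|\lambda\|_{L^2}^2+\int_{-\infty}^t\eta\,\mu'G\mu\,ds\le p. \tag{14}$$

*Step 1: a bound on $\eta G\mu$ that does not involve $G$.* From (2),

$$\dot\mu=\lambda+A\mu,\qquad \ddot\mu=\eta G\mu+f,\qquad f=A\dot\mu-A'\lambda .$$

Since $|\mu|\le p|\lambda|$, we have $|\dot\mu|\le2\kappa|\lambda|$ and $|f|\le3\kappa^2|\lambda|/p$.

We apply the one-dimensional form of Kato's inequality [14]. For $\omega>0$, multiply the $j$th component of the second-order equation by $\mu_j/\sqrt{\mu_j^2+\omega}$ and integrate by parts. The multiplier is an increasing function of $\mu_j$, so the term containing $\dot\mu_j^2$ is nonpositive. Letting $\omega\downarrow0$ gives, for $s_1<s_2\le t$,

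$$\int_{s_1}^{s_2}\eta G_{jj}|\mu_j|\le|\dot\mu_j(s_1)|+|\dot\mu_j(s_2)|+\int_{s_1}^{s_2}|f_j|. \tag{15}$$

Choose a multiple $h$ of $\delta$ in $[p/2,p]$. For $m\ge0$, let $I_m=[t-(m+1)h,\,t-mh]$, and let $I_m^+$ be its union with its neighbors. Put $a_{j,m}=\int_{I_m}\eta G_{jj}|\mu_j|$. Average (15) over $s_1\in I_{m+1}$ and $s_2\in I_{m-1}$, taking $s_2=t$ when $m=0$. This gives

$$a_{j,m}\le\int_{I_m^+}\Big(\frac{|\dot\mu_j|}h+|f_j|\Big)+\mathbf 1_{m=0}\,|\dot\mu_j(t)| .$$

Each $I_m^+$ has length at most $3h$, and almost every point lies in at most three of them. By Cauchy–Schwarz and (14),

$$\sum_{j,m}a_{j,m}^2\le36\Big(\frac{\|\dot\mu\|_{L^2}^2}h+h\|f\|_{L^2}^2\Big)+2|\dot\mu(t)|^2\le36(8\kappa^2+9\kappa^4)+8\kappa^2\le620\kappa^4. \tag{16}$$

*Step 2: transfer of the control.* On each cell, let $\zeta$ be the constant $\int\eta\mu\big/\int\eta$, or zero if $\int\eta=0$. Since the two rates have equal integrals, on each cell

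$$\int\tilde\eta\,\zeta=\int\eta\,\mu,\qquad \int\tilde\eta\,\zeta'G\zeta\le\int\eta\,\mu'G\mu, \tag{17}$$

where the inequality is Jensen's. Define $e$ by $e(t)=0$ and $\dot e=\tilde\eta G\zeta-\eta G\mu$. By (17), $e$ vanishes at every cell boundary. Inside a cell, $|e_j|$ is at most twice the integral of $\eta G_{jj}|\mu_j|$ over that cell. Hence (16) gives

$$\|e\|_{L^2}^2\le4\delta\sum_{j,m}a_{j,m}^2\le\beta^2p,\qquad \beta=50\kappa^2\sqrt{\delta/p}\le\frac{\gamma}{16\kappa^2}.$$

The function $\tilde\lambda=\lambda+e$ agrees with $\lambda$ at cell boundaries and satisfies

$$\dot{\tilde\lambda}=-A'\tilde\lambda+\tilde\eta G\zeta+A'e .$$

Moreover, $\|\tilde\lambda\|_{L^2}^2\le\|\lambda\|_{L^2}^2+3\beta p\le4p$. Integrate (10) for $\tilde\Omega$, with $q=A'e$, from a cell boundary tending to $-\infty$. Using (14) and (17),

$$\xi'\tilde\Omega(t)\xi\le\xi'\Omega(t)\xi+3\beta p+2\alpha\tilde p\,\|e\|_{L^2}\|\tilde\lambda\|_{L^2}\le\xi'\Omega(t)\xi+3\beta p+4\kappa\beta\tilde p .$$

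*Step 3: the peak.* We have $\dot{\tilde\Omega}\preceq(1+2\alpha\tilde p)I$ and $\delta\le\beta p$. Since $\xi$ was arbitrary, for $s\in[t,t+\delta]$,

$$\tilde\Omega(s)\preceq\Omega(t)+(4\beta p+6\kappa\beta\tilde p)I .$$

This holds for every cell, so $\tilde p\le\frac54p+\frac38\tilde p$, that is, $\tilde p\le2p$. The error term is therefore at most $16\kappa\beta p\le\gamma p/\kappa$, which proves (a).

(b) Let $c=1+\gamma/2$ and $X(s)=c\,\bar\Omega(\psi(s))$. Then

$$\dot X=\dot\psi\,(AX+XA'+cI)-c^{-1}\tilde\eta\,XGX .$$

The matrix in parentheses has spectral norm at most $4\kappa+2\le5\kappa$. Since $|\dot\psi-1|\le\gamma/(10\kappa)$,

$$\dot X\succeq AX+XA'+I-\tilde\eta XGX.$$

By comparison, $P[\tilde\eta]\le cP[\eta]\le P[\eta]+\gamma\ell$. ∎

### B. Proof of Lemma 5

(a) Fix $t$ and a unit vector $\xi$. Define $\lambda$ as in Appendix A, and let $V=\lambda'\bar\Omega\lambda$. By (10), $\dot V\ge|\lambda|^2\ge V/p$, and $V(t)\le p$. Therefore

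$$\int_{t-W}^{t-W+p}|\lambda|^2\le V(t-W+p)\le p\,e^{1-W/p}.$$

Choose $s_0$ in this interval with $|\lambda(s_0)|^2\le e^{1-W/p}$. Even without observations, the solution that starts from $pI$ at time $t-W$ is at most $2pe^{2\kappa}I$ at time $s_0$. Apply (11) to this solution on $[s_0,t]$, with the control $\zeta=\bar\Omega\lambda$. We obtain

$$\xi'\Omega^W[\eta](t)\xi\le V(t)+2p\,e^{2\kappa+1-W/p}\le\xi'\bar\Omega(t)\xi+\gamma p/\kappa .$$

(b) The hypothesis gives $\Omega^W[\eta]\preceq pI$ at all cell boundaries. Fix a boundary $t$, and start a solution from $pI$ at time $t-mW$. By comparison and induction, it is at most $pI$ at time $t-W$, and hence at most $\Omega^W[\eta](t)$ at time $t$.

Let $m\to\infty$ with $mW$ a multiple of the period. The bound excludes the case $P[\eta]=\infty$, and Proposition 1 gives $\bar\Omega(t)\preceq\Omega^W[\eta](t)$. For $s\in[t,t+\delta]$, comparison with the unobserved flow yields

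$$\bar\Omega(s)\preceq\bar\Omega(t)+\big((e^{2\alpha\delta}-1)p+\delta e^{2\alpha\delta}\big)I\preceq\bar\Omega(t)+6\kappa\delta I .$$

Finally, $6\kappa\delta\le\gamma p/\kappa$ by (9). ∎

### C. Proof of Proposition 5

We reduce from 3-colorability of graphs of maximum degree four, which is NP-complete [15]. Let $\sigma=10^{-5}$ and $d=\sigma^6$, and let $m$ be three times the number of vertices. We use the following Brownian targets.

| Target | $Q$ | $G$ |
|---|---|---|
| switch $\mathsf S$ | $1$ | $\sigma^{-4}$ |
| timer $\mathsf Z$ | $(1-\sigma+\sigma^3)^{-1}$ | $d^{-2}$ |
| far target $\mathsf F$ | $1/(4m)$ | $2/d$ |
| $\mathsf V_v$, for each vertex $v$ | $1/(4m)$ | $4$ |
| $\mathsf E_{e,c}$, for each edge $e$ and color $c$ | $1/(4m)$ | $20/\sigma$ |

The travel time between $\mathsf F$ and any other target is $(1-\sigma)/2$, and all other travel times equal $d$. The triangle inequality holds. For each vertex $v$ and color $c$, form the block

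$$[\mathsf S,\ \mathsf Z,\ \mathsf V_v,\ \mathsf Z,\ \mathsf S,\ \mathsf F,\ \mathsf Z,\ \mathsf E_{e_1,c},\dots,\mathsf E_{e_k,c}],$$

where $e_1,\dots,e_k$ are the at most four edges at $v$. Let $\Xi$ be the concatenation of these $m$ blocks. By (8), $\kappa(1)=O(m)=O(N)$.

*A proper coloring gives cost at most 1.* Dwell for time $d$ at every visit to $\mathsf Z$ and $\mathsf F$. In each block, dwell for times $\sigma^2$ and $\sigma^3-\sigma^5$ at the first and second visits to $\mathsf S$. If $v$ has color $c$, then in block $(v,c)$ dwell for time $1/2$ at $\mathsf V_v$ and zero at the edge targets. Otherwise dwell for time zero at $\mathsf V_v$ and $\sigma/10$ at each edge target.

The period is at most $2m$. Every edge has an endpoint whose color is not $c$, so each $\mathsf E_{e,c}$ is observed for at least $\sigma/10$. Thus all targets with $Q=1/(4m)$ have $QT\le1/2$ and $Gu\ge2$. By (6), their peaks are at most 1.

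By (5), the timer ends each visit with variance at most $3d$. Its longest gap contains $\mathsf F$ and has length $1/Q_{\mathsf Z}-\sigma^5+2d$. Its peak is therefore at most $1-\sigma^5+5d\le1$.

The switch ends its first visit in a block with variance at most $2\sigma^2$. It begins the second with variance $x\le3\sigma^2+t_{\mathsf V}<1$, where $t_{\mathsf V}$ is the dwelling time at $\mathsf V_v$. The second visit has $Gt=1/\sigma-\sigma$. The gap after it lasts at most $1-\sigma+7d$ plus the dwelling times at the edge targets. There are two cases.

- If $v$ has color $c$, then $x\le3/4$. By (5), the second visit ends with variance at most $\sigma/(1+\sigma)+\sigma^3\le\sigma-\sigma^2/2$. The next arrival variance is at most $1-\sigma^2/2+7d\le1$.
- Otherwise the second visit ends with variance at most $4\sigma^2$. The next arrival variance is at most $1-0.6\sigma+4\sigma^2+7d\le1$.

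*Cost at most $1+\sigma^4$ gives a proper coloring.* Since $T\ge m(1-\sigma)$, inequality (6) forces $Gu\ge1/5$ for every target with $Q=1/(4m)$. Each $\mathsf V_v$ is thus observed for at least $1/20$, and each $\mathsf E_{e,c}$ for at least $\sigma/100$. Give $v$ a color $c$ such that the visit to $\mathsf V_v$ in block $(v,c)$ lasts at least $1/60$.

In that block, let $t$ be the length of the second visit to $\mathsf S$. The timer has a gap of length at least $1-\sigma+t$, so $t\le\sigma^3+\sigma^4$. The switch begins this visit with variance at least $1/60$. By (5), it ends the visit with variance at least

$$(61+1/\sigma)^{-1}\ge\sigma-61\sigma^2 .$$

Its next gap includes travel time $1-\sigma$ and all the edge visits of the block. Those visits therefore last at most $61\sigma^2+\sigma^4\le62\sigma^2$ in total.

If both endpoints of an edge $e$ had color $c$, then $\mathsf E_{e,c}$ would be observed for at most $124\sigma^2<\sigma/100$, which is impossible. The coloring is proper. A graph that is not 3-colorable therefore gives $J^*\ge1+\sigma^4=1+10^{-20}$. ∎

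## References

[1] Z. Lin, H. H. Liu, and M. Wotton, "Kalman filter-based large-scale wildfire monitoring with a system of UAVs," *IEEE Trans. Industrial Electronics*, vol. 66, no. 1, 2018.

[2] X. Lan and M. Schwager, "Rapidly exploring random cycles: Persistent estimation of spatiotemporal fields with multiple sensing robots," *IEEE Trans. Robotics*, vol. 32, no. 5, 2016.

[3] S. L. Smith, M. Schwager, and D. Rus, "Persistent robotic tasks: Monitoring and sweeping in changing environments," *IEEE Trans. Robotics*, vol. 28, no. 2, 2012.

[4] M. Ostertag, N. Atanasov, and T. Rosing, "Robust velocity control for minimum steady state uncertainty in persistent monitoring applications," in *American Control Conference*, 2019.

[5] S. Alamdari, E. Fata, and S. L. Smith, "Persistent monitoring in discrete environments: Minimizing the maximum weighted latency between observations," *Int. J. Robotics Research*, vol. 33, no. 1, 2014.

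[6] J. Le Ny, E. Feron, and M. A. Dahleh, "Scheduling Kalman filters in continuous time," arXiv:0810.5148, 2008.

[7] E. Mellor, K. Glazebrook, K. Lin, and R. Shone, "Robust patrol in a dispersed environment," arXiv:2608.10935, 2026.

[8] S. C. Pinto, S. Welikala, S. B. Andersson, J. M. Hendrickx, and C. G. Cassandras, "Minimax multi-agent persistent monitoring of a network system," arXiv:2201.06607, 2022. A single-agent version appeared in *Automatica*, vol. 149, 110808, 2023. We use the arXiv numbering.

[9] S. C. Pinto, S. B. Andersson, J. M. Hendrickx, and C. G. Cassandras, "Optimal minimax mobile sensor scheduling over a network," in *American Control Conference*, 2021.

[10] S. Bittanti, P. Colaneri, and G. De Nicolao, "The periodic Riccati equation," in *The Riccati Equation*, S. Bittanti, A. J. Laub, and J. C. Willems, Eds. Springer, 1991.

[11] C. M. Delporte and L. J. Thomas, "Lot sizing and sequencing for N products on one facility," *Management Science*, vol. 23, no. 10, 1977.

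[12] L. Zhao, W. Zhang, J. Hu, A. Abate, and C. J. Tomlin, "On the optimal solutions of the infinite-horizon linear sensor scheduling problem," *IEEE Trans. Automatic Control*, vol. 59, no. 10, 2014.

[13] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, 1985.

[14] T. Kato, "Schrödinger operators with singular potentials," *Israel J. Mathematics*, vol. 13, 1972.

[15] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science*, vol. 1, no. 3, 1976.
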